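\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cond}{Assumption}[section]
\theoremstyle{remark}\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}\newtheorem{bsp}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\lin}{^{\rm lin}}
\newcommand{\rmd}{^{\rm rem}}
\newcommand{\post}{^{\rm post}}
\newcommand{\ldp}{^{\rm ldp}}
\newcommand{\KL}{\mathrm{KL}}

\title{The price of a free bootstrap for locally differentially private stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent A bootstrap that only post-processes the iterates of locally private stochastic gradient descent (SGD), such as the block bootstrap of Dette and Graw, uses no privacy budget. We determine up to constant factors how accurately any such method can estimate the distribution of averaged SGD in quantile regression with $d$ parameters, $n$ individuals and privacy level $\epsilon$. Consistency uniformly over linear contrasts requires $n\epsilon^2\gg d^5$, and uniformly over convex sets it requires $n\epsilon^2\gg d^7$. Both thresholds are attained, the first by the block bootstrap itself. We also determine the minimax error when arbitrary further private queries are allowed. Both dimension exponents then drop by two, and in fixed dimension the best error improves from $n^{-1/6}$ to $n^{-1/4}$.
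\end{abstract}

\section{Introduction}

Under \emph{local Differential Privacy} (LDP), individuals randomize their data before an analyst sees them, and every question put to an individual is charged to a fixed budget (Duchi, Jordan and Wainwright, 2018). \emph{Stochastic Gradient Descent} (SGD) suits this model because it needs one gradient per individual. The average of its iterates is asymptotically normal (Polyak and Juditsky, 1992), but the covariance involves an unknown Hessian.

Without privacy, the distribution of the average can be estimated by the multiplier bootstrap of Fang, Xu and Yang (2018). For smooth losses, Sheshukova et al.\ (2025) prove that its error over convex sets can come arbitrarily close to the order $n^{-1/2}$. This bootstrap evaluates many gradients per individual. Dette and Graw (2024) therefore propose a block bootstrap of the private iterates and prove its consistency in fixed dimension. It is pure post-processing, and they argue that this is preferable to spending budget on the Hessian. Liu and Hu (2026) also avoid the Hessian, by self-normalization. Chang, Jiang and Hu (2026) estimate it from private gradients at symmetric pairs of points. These results do not say how accurate post-processing can be, or whether anything is lost by insisting on it.

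The closest lower bounds concern non-private SGD with learning rate $i^{-\gamma}$. Ni and Huo (2026) show that the trajectory determines the limiting covariance at the rate $n^{-(1-\gamma)/2}$. Belomestny, Naumov and Samsonov (2026) give a one-dimensional example in which a nonlinear bias forces a Gaussian approximation error of order at least $n^{1/2-\gamma}$. They conclude that these two errors cannot both be of smaller order than $n^{-1/6}$. They point out that this concerns only their joint criterion and that they have no matching upper bound. In particular, their result does not exclude a bootstrap that reproduces the bias.

\textbf{Our Contribution:} We take the finite-sample distribution of averaged LDP-SGD as the object to be estimated. We find its minimax risk, simultaneously in $n$, $d$ and $\epsilon$ and without logarithmic gaps, for post-processing and for arbitrary sequentially interactive private protocols (Theorem \ref{main}). The result holds for a scale of distances ranging from linear contrasts to all convex sets. Restricting to post-processing raises the required sample size by a factor $d^2$. Within this restriction, the block bootstrap is consistent over contrasts whenever any method is (Theorem \ref{bb}).

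Three ingredients go beyond the work above. We show that no private protocol can learn the bias of SGD, even though its mechanisms may use the complete records. We obtain the exact dimension dependence of Hessian estimation in both observation models. Finally, we prove a Gaussian approximation whose dimension dependence is good enough to match these bounds.

{\bf Notations:} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|V\|_{L^p}=(\E\|V\|^p)^{1/p}$. Constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $\tau,K,c_0,\gamma$ from Assumption \ref{ass} and on the order of any moment involved. They never depend on $n,d,k$ or $\epsilon$.

\section{Preliminaries and Background}

{\bf Local Differential Privacy (LDP).} A mechanism $\mathcal A$ with values in a standard Borel space is $\epsilon$-ldp if $\p(\mathcal A(z)\in B)\le e^\epsilon\p(\mathcal A(z')\in B)$ for all records $z,z'$ and measurable sets $B$. An \emph{$\epsilon$-ldp protocol} contacts each individual once, with an $\epsilon$-ldp mechanism that may depend on the earlier reports and on external randomness. This includes reports that divide the budget between a gradient and a Hessian.

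\medskip\noindent
{\bf Locally private SGD (LDP-SGD).} The records $Z=(X,y)\in[-1,1]^d\times\R$ are independent with law $P$, and $X^\top\theta_\star$ is the conditional $\tau$-quantile of $y$. Put
\[
g(Z,\theta)=(\mathbb I\{y\le X^\top\theta\}-\tau)X,\qquad R(\theta)=\E g(Z,\theta),\qquad G=\nabla R(\theta_\star).
\]
We use the mini-batch form of LDP-SGD (Dette and Graw, 2024, Remark 2.1) with randomized response. Let
\[
\kappa=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad r=\lceil d\kappa^2\rceil,\qquad \sigma^2=\frac{\kappa^2}{r}\in\Big[\frac1{2d},\frac1d\Big].
\]
To obtain a \emph{private gradient} $Y$ at $\theta$, assign $r$ new individuals to each coordinate $t$. Each reports a sign that equals $1$ with probability $(1+g_t(Z,\theta)/\kappa)/2$, which is $\epsilon$-ldp. The $t$-th coordinate of $Y$ is $\kappa$ times the mean of these signs. With $Y_i=R(\theta_{i-1})+\xi_i$ the private gradient at $\theta_{i-1}$, set
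\[
\theta_0=0,\qquad\theta_i=\theta_{i-1}-\eta_iY_i,\qquad \eta_i=c_0i^{-\gamma},\qquad \bar\theta=\frac1T\sum_{i=1}^T\theta_i .
\]
This uses $n=drT$ individuals, so $T\asymp n\epsilon^2/d^2$. Our target is the law $\cL_P$ of
\[
S=\sqrt T(\bar\theta-\theta_\star)/\sigma .
\]

\begin{rem}
The variance of this mechanism has the optimal order for vectors with bounded coordinates (Duchi et al., 2018). It is smaller by a factor of order $d$ than that of the Laplace mechanism used by Dette and Graw. The batch size has the smallest order for which $\E\|\xi_i\|^2$ stays bounded. For fixed $d$ and $\epsilon$ it is constant.
\end{rem}

\noindent
{\bf Block Bootstrap.} Let $J_1,\dots,J_m$ be the first $m=\lfloor T/l\rfloor$ consecutive blocks of length $l$. Let $w_1,\dots,w_m$ be independent of each other and of the data, with a fixed bounded law of mean $0$ and variance $1$. Dette and Graw estimate $\cL_P$ by the conditional law $\cL^\star$, given the iterates, of
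\[
S^\star=\frac{\sqrt T}{\sigma ml}\sum_{j=1}^mw_j\sum_{i\in J_j}(\theta_i-\bar\theta).
\]

\medskip\noindent
{\bf Accuracy of a bootstrap.} For $1\le k\le d$ let $\rho_k(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, where $A=\{x:Ox\in B\}$, the matrix $O\in\R^{k\times d}$ has orthonormal rows, and $B\subset\R^k$ is a convex Borel set. These distances increase with $k$. The distance $\rho_1$ compares interval probabilities for all contrasts $v^\top\theta$, and $\rho_d$ is the usual convex distance. With $\mathcal P$ the class in Assumption \ref{ass}, consider
\[
\inf_{\hat\cL}\ \sup_{P\in\mathcal P}\ \E_P\,\rho_k(\hat\cL,\cL_P).
\]
We denote this risk by $\cR_k\post$ if $\hat\cL$ may be any distribution computed from the $n$ reports of LDP-SGD. We denote it by $\cR_k\ldp$ if $\hat\cL$ may be computed from any $\epsilon$-ldp protocol with $2n$ individuals, for instance LDP-SGD followed by $n$ further queries. Clearly $\cR_k\ldp\le\cR_k\post$.

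\section{Minimax Accuracy of the Bootstrap for LDP-SGD}\label{results}

Write $M=T^{1-\gamma}$. The results involve the three rates
\[
b=M\sqrt{d/T},\qquad \alpha_k=\sqrt{kd/M},\qquad \beta_k=(k^2d/T)^{1/4}.
\]
We begin with a Gaussian approximation. As in Sheshukova et al.\ (2025), it uses a finite-sample covariance in place of the limit $G^{-2}$. Define
\[
\Pi_{j,i}(z)=\prod_{t=j+1}^i(1-\eta_tz),\qquad A_j(z)=\eta_j\sum_{i=j}^T\Pi_{j,i}(z),\qquad \Sigma_T(z)=\frac1T\sum_{j=1}^TA_j(z)^2,
\]
and $\cN_G=N(0,\Sigma_T(G))$.

\begin{thm}\label{gauss}
Under Assumption \ref{ass}, $\rho_k(\cL_P,\cN_G)\lesssim b+\beta_k^{5/4}$ for all $P\in\mathcal P$ and $1\le k\le d$.
\end{thm}

This suggests estimating $\cL_P$ by $\cN_{\hat G}$. For a square matrix $H$, let $[H]$ be its symmetric part with eigenvalues clipped to $[1/K,K]$. The first estimate of $G$ uses only the spread of the iterates. With $J=\{i:T/2<i\le T\}$ and $\tilde\theta$ the mean of $\theta_{i-1}$ over $i\in J$, set
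\[
\hat G\post=\Big[\frac{2}{\sigma^2\sum_{i\in J}\eta_i}\sum_{i\in J}(\theta_{i-1}-\tilde\theta)(\theta_{i-1}-\tilde\theta)^\top\Big]^{-1}.
\]
The second uses symmetric finite differences, as in Spall (2000) and Chang et al.\ (2026). For $T'\le T/2$ draw independent $u_1,\dots,u_{T'}\sim N(0,I/d)$. Obtain private gradients $Y_j^\pm$ at $\theta_T\pm hu_j$ from new individuals, where $h=(d/T')^{1/4}$, and set
\[
\hat G\ldp=\Big[\frac d{2hT'}\sum_{j=1}^{T'}(Y_j^+-Y_j^-)u_j^\top\Big].
\]

\begin{thm}\label{main}
Under Assumption \ref{ass}, for all $1\le k\le d$,
\[
\cR_k\post\asymp 1\wedge(\alpha_k+b),\qquad\qquad \cR_k\ldp\asymp1\wedge(\beta_k+b).
\]
The upper bounds are attained by $\cN_{\hat G\post}$ and by $\cN_{\hat G\ldp}$ with $T'=\lfloor T/2\rfloor$.
\end{thm}

Since $\alpha_k^2b=(k^2d^3/T)^{1/2}$ does not depend on $\gamma$, substituting $T\asymp n\epsilon^2/d^2$ gives the following.

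\begin{cor}
For every fixed $\gamma\in(1/2,1)$,
\[
\cR_k\post\gtrsim1\wedge\Big(\frac{k^2d^5}{n\epsilon^2}\Big)^{1/6},\qquad
\cR_k\ldp\gtrsim1\wedge\Big(\frac{k^2d^3}{n\epsilon^2}\Big)^{1/4}.
\]
The first bound is sharp for $k=1$, $\gamma=2/3$, and the second for $k=d$, $\gamma\ge3/4$. For the exponents $\gamma$ shown below, the risk tends to zero if and only if $n\epsilon^2$ is of larger order than the entry in the table.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
&post-processing&any private protocol\\\midrule
contrasts $(k=1)$&$d^5$\quad$(\gamma=2/3)$&$d^{2+1/(2\gamma-1)}$\quad(exponent $\to3$ as $\gamma\to1$)\\
convex sets $(k=d)$&$d^7$\quad$(\gamma=3/5)$&$d^5$\quad$(\gamma\ge2/3)$\\\bottomrule
\end{tabular}
\end{center}
\end{cor}

The block bootstrap attains the post-processing threshold for contrasts, and it does so without knowing $K$.

\begin{thm}\label{bb}
Under Assumption \ref{ass}, with a constant that also depends on the law of $w_1$,
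\[
\sup_{P\in\mathcal P}\E_P\,\rho_1(\cL^\star,\cL_P)\lesssim\sqrt{\frac{d+\log m}m}+\sqrt{\frac mM}+b .
\]
In particular, for $m\asymp\sqrt{dM}$ the left-hand side tends to zero whenever $\cR_1\post$ does.
\end{thm}

\begin{rem}~\\
(a) The quantity $M$ is the order of $\sum_i\E\|\theta_i-\theta_\star\|^2$. It measures both the information about $G$ in the trajectory and the accumulated bias, so the learning rate cannot increase one without increasing the other. Separate queries remove this conflict. By Lemma \ref{hess}, $o(n)$ additional individuals suffice for consistency whenever $\cR_k\ldp\to0$.\\
(b) For $\gamma=0.51$, the value in the simulations of Dette and Graw, $b=\sqrt d\,T^{-0.01}$. This suggests why their $90\%$ intervals for the $0.9$-quantile have coverage $0.828$, $0.856$ and $0.848$ at $n=10^6,10^7,10^8$. That example has $d=1$ and is not formally covered here.\\
(c) The lower bounds concern the distribution of the uniform average for the algorithm of Section 2. They do not bound the coverage error of a studentized interval for one prespecified contrast. In Theorem \ref{bb} we claim optimality of the consistency threshold only, not of the rate.
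\end{rem}

\section{Least Favourable Examples}\label{examples}

The lower bounds come from three families indexed by sign vectors. Fix a distribution function $F_0$ with $F_0(0)=\tau$ whose density is bounded, Lipschitz and equal to $a=\min(\tau,1-\tau)/2$ on $[-1,1]$. Under $P_0$, let $X$ be uniform on $[-1,1]^d$ and let $y\sim F_0$ be independent of $X$. Below, $\vartheta\in(0,1/4]$ is a small constant.

\begin{bsp}[A hidden shift]\label{ex1}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$ and zero outside $[-1,1]$. For $\omega\in\{\pm1\}^d$ put
\[
h=\vartheta T^{-\gamma/2},\qquad\delta=\vartheta^2\min\{T^{-\gamma},(dT)^{-1/2}\},\qquad\theta_\omega=\delta\omega/\sqrt d .
\]
Let $X$ be uniform on $[-1,1]^d$, and let $y$ have conditional distribution function
\[
F_\omega(y\mid x)=F_0(y)-a\,x^\top\theta_\omega\,\chi(y/h).
\]
The parameter moves to $\theta_\omega$, but the model changes only for $|y|\le h$. The fitted values $X^\top\theta_i$ rarely lie in this window, so $\bar\theta$ does not follow the shift. This produces the term $b$.
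\end{bsp}

\begin{bsp}[An unknown design]\label{ex2}
Let $d'=\lfloor d/2\rfloor$, $\omega\in\{\pm1\}^{d'\times d'}$ and $0<\varsigma\le1/(4\sqrt d)$. For independent $U'\sim N(0,I_{d-d'})$ and $\zeta\sim N(0,I_{d'})$ put
\[
U''_j=\varsigma\sum_{t\le d'}\omega_{jt}U'_t+\zeta_j,\qquad X=\sin(U',U''),
\]
with the sine taken coordinatewise. Let $y\sim F_0$ be independent of $X$, and call the law of $(X,y)$ $P_{\omega,\varsigma}$. The choice $\varsigma=\vartheta\min\{M^{-1/2},d^{-1/2}\}$ produces the term $\alpha_k$.
\end{bsp}

\begin{bsp}[A rare subpopulation]\label{ex3}
Let $h=\vartheta\min\{1,(d/T)^{1/4}\}$. With probability $1-h^2$ the record has law $P_0$. Otherwise it equals $(X,hy)$, where $(X,y)\sim P_{\omega,\varsigma}$ and $\varsigma=1/(4\sqrt d)$. A fraction $h^2$ of the individuals thus contributes a term of order $h$ to $G$. This produces the term $\beta_k$.
\end{bsp}

\section*{References}
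\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Acharya, J., Canonne, C., Sun, Z. and Tyagi, H. (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. \emph{NeurIPS}.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10.

Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10.

Chang, X., Jiang, Y. and Hu, Q. (2026). Locally private inference for Riemannian stochastic optimization. arXiv:2609.22642.

Chung, K. L. (1954). On a stochastic approximation method. \emph{Ann. Math. Statist.} 25.

Dette, H. and Graw, C. (2024). Uncertainty quantification by block bootstrap for differentially private stochastic gradient descent. arXiv:2405.12553.

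Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Duchi, J., Jordan, M. and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.} 113.

Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. \emph{J. Mach. Learn. Res.} 19.

Liu, Y. and Hu, Q. (2026). Locally private online quantile regression: estimation and inference. arXiv:2607.05312.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

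Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30.

Sheshukova, M., Samsonov, S., Belomestny, D., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2025). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719.

Spall, J. (2000). Adaptive stochastic approximation by the simultaneous perturbation method. \emph{IEEE Trans. Automat. Control} 45.
\par\endgroup

\appendix
\section{Technical assumptions}

\begin{cond}\label{ass}
The constants $\tau\in(0,1)$, $c_0>0$, $\gamma\in(1/2,1)$ and $K\ge K_0(\tau)$ are fixed. We have $d\ge2$, $0<\epsilon\le1$ and $T\ge T_0(\tau,K,c_0,\gamma)$, where $K_0$ and $T_0$ are sufficiently large. The class $\mathcal P$ consists of all laws on $[-1,1]^d\times\R$ such that:
\begin{enumerate}
\item $\p(y\le X^\top\theta_\star\mid X)=\tau$ for some $\theta_\star$ with $\|\theta_\star\|\le1$.
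\item $R$ is differentiable, $\|R\|\le K$, $0\preceq\nabla R\preceq KI$, the map $\nabla R$ is $K$-Lipschitz, and $G\succeq I/K$.
\end{enumerate}
\end{cond}

The upper bounds use only $R(\theta_\star)=0$, $\|\theta_\star\|\le1$, part 2 and $|g_t|\le1$. They therefore hold for other convex losses as well.

Write $\mathcal G=\{G:I/K\preceq G\preceq KI\}$ and $\mu_{it}=R_t(\theta_{i-1})/\kappa\in[-1/2,1/2]$. Given the past $\mathcal F_{i-1}$, the signs reported in step $i$ are independent, and those for coordinate $t$ have mean $\mu_{it}$. By Hoeffding's lemma and direct calculation,
\begin{equation}\label{noise}
\E[e^{v^\top\xi_i}\mid\mathcal F_{i-1}]\le e^{\sigma^2\|v\|^2/2},\quad
\E[\xi_i\xi_i^\top\mid\mathcal F_{i-1}]=\sigma^2\,{\rm diag}(1-\mu_{it}^2)_t,\quad
\E[\|Y_i\|^p\mid\mathcal F_{i-1}]\lesssim1 .
\end{equation}
Besides textbook inequalities, we use the following results.
\begin{itemize}
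\item[(F1)] For convex $B\subset\R^k$, the points within distance $x$ of $\partial B$ have standard Gaussian measure at most $Ck^{1/4}x$ (Ball, 1993).
\item[(F2)] The total variation distance of $N(0,\Sigma)$ and $N(0,\Sigma')$ is, up to absolute constants, $1\wedge(\sum_j\lambda_j^2)^{1/2}$, where the $\lambda_j$ are the eigenvalues of $\Sigma^{-1}\Sigma'-I$ (Devroye et al., 2018).
\item[(F3)] For martingale differences $m_j$ in a Hilbert space and $p\ge2$,
\[\textstyle\|\sum_jm_j\|_{L^p}\lesssim\big\|(\sum_j\E[\|m_j\|^2\mid\mathcal F_{j-1}])^{1/2}\big\|_{L^p}+\big\|\max_j\|m_j\|\big\|_{L^p}\]
(Pinelis, 1994). The right-hand side is at most $2(\sum_j\|m_j\|_{L^p}^2)^{1/2}$.
\item[(F4)] A log-concave density on $\R$ with variance $1$ is bounded by $1$ (Lov\'asz and Vempala, 2007).
\end{itemize}

\section{Proofs of the results in Section \ref{results}}

Let $\Delta_i=\theta_i-\theta_\star$ and $Q(x)=R(\theta_\star+x)-Gx$. Then $Q(0)=0$ and
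\begin{equation}\label{Q}
\|Q(x)-Q(x')\|\le K(\|x\|+\|x'\|)\|x-x'\|.
\end{equation}
We abbreviate $\Pi_{j,i}=\Pi_{j,i}(G)$ and $A_j=A_j(G)$. Solving the recursion gives $\Delta_i=\Delta_i\lin+\Delta_i\rmd$, where
\[
\Delta_i\lin=-\sum_{j\le i}\eta_j\Pi_{j,i}\xi_j,\qquad
\Delta_i\rmd=\Pi_{0,i}\Delta_0-\sum_{j\le i}\eta_j\Pi_{j,i}Q(\Delta_{j-1}).
\]
Accordingly $S=S\lin+S\rmd$ with $S\lin=-(\sigma\sqrt T)^{-1}\sum_jA_j\xi_j$. The lemmas of this section are proved in Section \ref{seclem}. The auxiliary Lemmas \ref{weights}--\ref{info} do not depend on them.

\subsection{Proof of Theorem \ref{gauss}}

\begin{lemma}\label{compare}
For $G,G'\in\mathcal G$ we have $\|\Sigma_T(G)-G^{-2}\|\lesssim1/M$ and
\[
1\wedge\big(\sqrt{k/d}\,\|G-G'\|_F\big)\lesssim\rho_k(\cN_G,\cN_{G'})\lesssim\sqrt k\,\|G-G'\|.
\]
\end{lemma}

\begin{lemma}\label{linear}
Let $\lambda^2\ge1/T$, and let $\zeta\sim N(0,I)$ be independent of the data. The total variation distance between the law of $S\lin+\lambda\zeta$ and $N(0,\Sigma_T(G)+\lambda^2I)$ is at most $C(b+d/(T\lambda^2))$.
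\end{lemma}

\begin{lemma}\label{remainder}
There is a deterministic vector $s_0$ with $\|s_0\|\lesssim b$ such that for all $p\ge2$
\[
\|S\rmd-s_0\|_{L^p}\lesssim\sqrt{d/T}\,(M^{1/2}+d^{-1/4}M^{3/4}).
\]
\end{lemma}

We may assume $\beta=\beta_k\le1$. By Lemma \ref{compare}, $\Sigma_T(G)\asymp I$. Inner and outer parallel sets of a convex set are convex. Hence (F1) gives, for random vectors $V,V'$ (identified with their laws) and $x>0$,
\begin{equation}\label{perturb}
\rho_k(V',\cN_G)\le\rho_k(V,\cN_G)+Ck^{1/4}x+\sup_O\p(\|O(V-V')\|>x).
\end{equation}
Take $\lambda^2=(d/T)\beta^{-5/4}$ and $x=\lambda\sqrt k\,\beta^{-1/8}$. Then $k^{1/4}x\le\beta^{5/4}$, and Markov's inequality for the tenth moment gives $\p(\|\lambda O\zeta\|>x)\lesssim\beta^{5/4}$. Apply \eqref{perturb} once to add $\lambda\zeta$ to a vector with law $\cN_G$, and once to remove it from $S\lin+\lambda\zeta$. With Lemma \ref{linear} this yields $\rho_k(S\lin,\cN_G)\lesssim b+\beta^{5/4}$.

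Now choose $x$ with $k^{1/4}x=\sqrt{d/T}(M+k)=b+\beta^2$. Since $k^{1/4}M^{1/2}+M^{3/4}\le2(M+k)^{3/4}$, Lemma \ref{remainder} with $p=4/(1-\gamma)$ shows
\[
\p(\|S\rmd-s_0\|>x)\lesssim M^{-p/4}=1/T\le b .
\]
So \eqref{perturb} gives $\rho_k(S-s_0,\cN_G)\lesssim b+\beta^{5/4}$. Finally, shifting $\cN_G$ by $s_0$ changes it by at most $C\|s_0\|$ in total variation. \qed

\subsection{Proof of Theorem \ref{main}}

\begin{lemma}\label{hess}
We have $\E\|\hat G\ldp-G\|\lesssim(d/T')^{1/4}$. If $d\le M$ and $b\le1$, then $\E\|\hat G\post-G\|\lesssim\sqrt{d/M}$.
\end{lemma}

\begin{lemma}\label{shift}
$\cR_1\ldp\gtrsim1\wedge b$.
\end{lemma}

\begin{lemma}\label{cov}
We have $\sup_{P\in\mathcal P}\E_P\rho_k(\hat\cL,\cN_G)\gtrsim1\wedge\alpha_k$ if $\hat\cL$ is computed from the reports of LDP-SGD. The same holds with $\beta_k$ in place of $\alpha_k$ if $\hat\cL$ is computed from any $\epsilon$-ldp protocol with $2n$ individuals.
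\end{lemma}

\emph{Upper bounds.} We may assume that the claimed rate is less than $1$. In the post-processing case this implies $d\le M$, $b\le1$ and $\beta_k=(kb/M)^{1/2}\le\alpha_k$. Both bounds now follow from Theorem \ref{gauss} and Lemmas \ref{compare} and \ref{hess}.

\emph{Lower bounds.} By Lemma \ref{shift} we may assume $b\le1$, and then $b\lesssim\cR_j\ldp$ for every $j$. Lemma \ref{cov} and Theorem \ref{gauss} give $1\wedge\beta_j\lesssim\cR_j\ldp+\beta_j^{5/4}$. Hence there is a constant $\beta_*\in(0,1)$ such that $\cR_j\ldp\gtrsim\beta_j$ whenever $\beta_j\le\beta_*$.

If $\beta_1\le\beta_*<\beta_k$, some $j\le k$ has $\beta_j\in[\beta_*/2,\beta_*]$, and so $\cR_k\ldp\ge\cR_j\ldp\gtrsim1$. If $\beta_1>\beta_*$, then $b\ge\beta_1^2\gtrsim1$. In all cases
\[
\cR_k\post\ge\cR_k\ldp\gtrsim1\wedge(\beta_k+b).
\]
In particular, Theorem \ref{gauss} gives $\rho_k(\cL_P,\cN_G)\lesssim\cR_k\post$. The first part of Lemma \ref{cov} and the triangle inequality then give $1\wedge\alpha_k\lesssim\cR_k\post$. \qed

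\subsection{Proof of Theorem \ref{bb}}

We may assume $d\le m$. Put $\varpi=\sqrt T/(\sigma ml)\asymp\sqrt{d/T}$. Let $V$, $V\lin$ and $\Xi$ be the $d\times m$ matrices whose $j$-th columns are $\varpi$ times the sums over $i\in J_j$ of $\theta_i-\bar\theta$, $\Delta_i\lin$ and $-\xi_i$, respectively. Then $S^\star=Vw$. Centring at $\bar\theta$ instead of $\theta_\star$ subtracts $S/m$ from each column, so Lemma \ref{moments} gives
\[
\E\|V-V\lin\|\le\varpi\sum_i\E\|\Delta_i\rmd\|+\E\|S\|/\sqrt m\lesssim b+\sqrt{d/m}.
\]

Next we compare $V\lin$ with $G^{-1}\Xi$, using the decomposition of Dette and Graw. For a unit vector $v\in\R^m$ let $v(i)$ be the entry belonging to the block of $i$. The indices $i>ml$ form a further block with entry $0$. Then
\[
(V\lin-G^{-1}\Xi)v=-\varpi\sum_j(B_j-v(j)G^{-1})\xi_j,\qquad B_j=\eta_j\sum_{i=j}^Tv(i)\Pi_{j,i}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{weights}, whose notation $\pi_{j,i}$ we use,
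\[
\|B_j-v(j)A_j\|^2\lesssim\sum_{i\text{ in a later block than }j}\eta_j\pi_{j,i}^{1/2}e^{-c\eta_T(i-j)}\big(v(i)^2+v(j)^2\big).
\]
Here $i-j$ is at least the distance from $j$ to the end of its block, and at least the distance from $i$ to the start of its block. The kernel $\eta_j\pi_{j,i}^{1/2}$ has bounded row and column sums, so the sum over $j$ is at most $C/\eta_T$. Lemma \ref{weights} also gives $\sum_j\|A_j-G^{-1}\|^2\lesssim T^\gamma$. Thus $\sum_j\|B_j-v(j)G^{-1}\|^2\lesssim T^\gamma$. By \eqref{noise}, Lemma \ref{net} applies with $W=C/M$ and any $\lambda$, so that
\[
\E\|V\lin-G^{-1}\Xi\|\lesssim\sqrt{m/M}.
\]

Given the earlier blocks, the column $\Xi_j$ is sub-Gaussian with variance proxy $2/m$. A union bound over $j$ and a net of the sphere gives $\E\max_j\|\Xi_j\|\lesssim\sqrt{(d+\log m)/m}$. By \eqref{noise}, the sum of the conditional covariances of the columns differs from $I$ by at most $C(1/m+M/T)$ in expected norm. The second part of Lemma \ref{net} therefore gives $\E\|\Xi\Xi^\top-I\|\lesssim\sqrt{d/m}+b$.

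Let $\Upsilon=\|V-G^{-1}\Xi\|+\|\Xi\Xi^\top-I\|+\max_j\|\Xi_j\|$. We have shown that $\E\Upsilon$ satisfies the asserted bound. If $\Upsilon$ is below a small constant, then $\|VV^\top-G^{-2}\|$ and the norms of the columns of $V$ are at most $C\Upsilon$. The Berry--Esseen theorem, applied conditionally to $u^\top Vw$ for each unit vector $u$, gives $\rho_1(\cL^\star,N(0,G^{-2}))\lesssim\Upsilon$. For larger $\Upsilon$ this is trivial. Finally, $\beta_1=\sqrt{b/M}\le b+1/M$, so Theorem \ref{gauss} and Lemma \ref{compare} give $\rho_1(N(0,G^{-2}),\cL_P)\lesssim b+1/M$. The last assertion follows from Theorem \ref{main}. \qed

\section{Proofs of Lemma \ref{compare} -- Lemma \ref{cov}}\label{seclem}

\subsection{Proof of Lemma \ref{compare}}

Fix a contour around $[1/K,K]$ in the right half-plane. By Lemma \ref{weights}, $\phi(z)=\Sigma_T(z)-z^{-2}$ is $O(1/M)$ on and inside it, which proves the first claim. The formula
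\[
\phi(G)-\phi(G')=\frac1{2\pi i}\oint\phi(z)(z-G)^{-1}(G-G')(z-G')^{-1}\,dz
\]
shows that $\phi$ is $O(1/M)$-Lipschitz on $\mathcal G$, in both the operator and the Frobenius norm. The same formula for $z^{-2}$ and $z^{-1/2}$ shows that $G\mapsto G^{-2}$ is bi-Lipschitz. For $T\ge T_0$, so is $\Sigma_T$.

The upper bound now follows from (F2) for the $k$-dimensional marginals. For the lower bound, note that $\rho_k$ is invariant under invertible linear maps. We may thus take the covariances to be $I$ and ${\rm diag}(1+\lambda_j)$, with $\sum_j\lambda_j^2\asymp\|G-G'\|_F^2$. Choose at most $k$ of the $\lambda_j$ that have a common sign and carry a fraction at least $k/(2d)$ of this sum. On these coordinates, the total variation distance is attained on an ellipsoid, and (F2) applies. \qed

\subsection{Proof of Lemma \ref{linear}}

We use Lindeberg's method and, as in Bolthausen (1982), let the Gaussian summands smooth the test function. Write $S\lin=\sum_{j,t}x_{jt}v_{jt}$, where $x_{jt}=-\xi_{j,t}/\sigma$ and $v_{jt}$ is the $t$-th column of $A_j/\sqrt T$. Order the pairs $(j,t)$ lexicographically. Given its predecessors, $x_{jt}$ has mean $0$, variance $1-\mu_{jt}^2$, third moment $O(|\mu_{jt}|)$ and bounded fourth moment.

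Replace the $x_{jt}$ by independent standard normal variables, starting with the last. When $x_{jt}$ is replaced, the later summands and $\lambda\zeta$ form an independent Gaussian vector with covariance at least
\[
\Psi_j=\lambda^2I+\frac1T\sum_{i>j}A_i^2 .
\]
Put $s_{jt}=v_{jt}^\top\Psi_j^{-1}v_{jt}$. After integrating out that vector, the probability of any Borel set is a function of $x_{jt}$ whose $q$-th derivative is $O(s_{jt}^{q/2})$. By Taylor's formula, the replacement costs at most
\[
C\,\E[\mu_{jt}^2s_{jt}+|\mu_{jt}|s_{jt}^{3/2}+s_{jt}^2]\lesssim \E[\mu_{jt}^2]s_{jt}+s_{jt}^2 .
\]
All matrices involved commute, and $\Psi_{j-1}\preceq C\Psi_j$ because $\lambda^2\ge1/T$. Hence
\[
\sum_{j,t}s_{jt}^2\le\sum_j{\rm tr}\big(\Psi_j^{-2}A_j^4\big)/T^2\lesssim\frac1T\sum_j{\rm tr}(\Psi_j^{-1}-\Psi_{j-1}^{-1})\le\frac d{T\lambda^2}.
\]
For $j\le T/2$, Lemma \ref{weights} gives $\Psi_j\succeq cI$, so $s_{jt}\lesssim1/T$. For $j>T/2$ use $\mu_{jt}^2s_{jt}\le\mu_{jt}^4+s_{jt}^2$. Since $\sum_t\mu_{jt}^2\lesssim\|\Delta_{j-1}\|^2$, Lemma \ref{moments} bounds the remaining terms by $C(T^{-\gamma}+T^{1-2\gamma})\lesssim b$. \qed

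\subsection{Proof of Lemma \ref{remainder}}

We have $\sigma\sqrt TS\rmd=\sum_i\Pi_{0,i}\Delta_0-\sum_iA_iQ(\Delta_{i-1})$, and the first sum is deterministic and bounded.

Generate the signs from independent uniform variables, a sign with mean $\mu$ being $1$ if its variable is at most $(1+\mu)/2$. This does not change the law of the trajectory. Let $\xi_j^0$ be the noise obtained from the same variables with $\mu=0$, and let $\Delta_i^0=-\sum_{j\le i}\eta_j\Pi_{j,i}\xi_j^0$. The $\xi_j^0$ are independent. Given the past, $\xi_j-\xi_j^0$ is a sum of $dr$ independent centred vectors. Each has norm at most $2\kappa/r\le1/d$, and their total variance is at most
\[
2\sigma^2\sum_t|\mu_{jt}|\lesssim d^{-1/2}\|\Delta_{j-1}\| .
\]
Apply (F3) with one martingale difference per individual. By Lemmas \ref{weights} and \ref{moments},
\[
\|\Delta_i\lin-\Delta_i^0\|_{L^p}\lesssim\Big(d^{-1/2}\sum_{j\le i}\eta_j^{5/2}\pi_{j,i}^2\Big)^{1/2}+\eta_i/d\lesssim d^{-1/4}\eta_i^{3/4}.
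\]
Consequently $\|\Delta_{i-1}-\Delta^0_{i-1}\|_{L^p}\lesssim\eta_i+d^{-1/4}\eta_i^{3/4}$ and $\|\Delta^0_{i-1}\|_{L^p}\lesssim\eta_i^{1/2}$. Put $H=\sum_iA_iQ(\Delta_{i-1}^0)$. By \eqref{Q},
\[
\Big\|\sum_iA_iQ(\Delta_{i-1})-H\Big\|_{L^p}\lesssim\sum_i(\eta_i^{3/2}+d^{-1/4}\eta_i^{5/4})\lesssim M^{1/2}+d^{-1/4}M^{3/4}.
\]
The last step is H\"older's inequality with $\sum\eta_i\lesssim M$ and $\sum\eta_i^2\lesssim1$.

Also $\|\E H\|\lesssim M$. Replacing $\xi_j^0$ by an independent copy changes $H$ in $L^p$ by at most $C\sum_{i\ge j}\eta_j\pi_{j,i}\eta_i^{1/2}\lesssim\eta_j^{1/2}$, again by \eqref{Q}. By Jensen's inequality, this bounds the $j$-th difference of the Doob martingale of $H$. Hence (F3) gives $\|H-\E H\|_{L^p}\lesssim M^{1/2}$. Take $s_0=(\sum_i\Pi_{0,i}\Delta_0-\E H)/(\sigma\sqrt T)$. \qed

\subsection{Proof of Lemma \ref{hess}}

The map $H\mapsto[H]$ at most doubles the operator norm distance to a point of $\mathcal G$, and inversion is a Lipschitz map of $\mathcal G$ to itself. It therefore suffices to study the matrices inside the brackets.

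\emph{Finite differences.} We may assume $d\le T'$, and we condition on $\theta_T$. By Gaussian integration by parts, the matrix has mean $\E[\nabla R(\theta_T+hu_1)\mid\theta_T]$, which is within $K(\|\Delta_T\|+h)$ of $G$. Moreover $\E\|\Delta_T\|\lesssim T^{-1/4}\le h$. For a unit vector $v$, the variable $v^\top(Y_j^+-Y_j^-)$ is the sum of noise terms as in \eqref{noise} and an odd $2Kh$-Lipschitz function of $u_j$. By Gaussian concentration it is sub-Gaussian with variance proxy $C/d$, as is $v^\top u_j$. Lemma \ref{net} bounds the expected deviation of the matrix from its mean by $Ch^{-1}\sqrt{d/T'}=Ch$.

\emph{Spread of the iterates.} All sums run over $i\in J$. Put $H=\sum\Delta_{i-1}\Delta_{i-1}^\top$, $D=\sum\xi_i\Delta_{i-1}^\top$ and $\Gamma=\sum\eta_i\asymp M$. Expanding $\Delta_i\Delta_i^\top$, dividing by $\eta_i$ and summing gives
\[
GH+HG=\sigma^2\Gamma I-D-D^\top+E_1+E_2-E_3-E_3^\top,
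\]
where
\[
E_1=\sum\frac{\Delta_{i-1}\Delta_{i-1}^\top-\Delta_i\Delta_i^\top}{\eta_i},\qquad
E_2=\sum\eta_i(Y_iY_i^\top-\sigma^2I),\qquad E_3=\sum Q(\Delta_{i-1})\Delta_{i-1}^\top .
\]
Summation by parts and Lemma \ref{moments} give $\E\|E_1\|\lesssim1$. By \eqref{noise}, the predictable part of $E_2$ has expected norm at most $C\sum\eta_i^2$, and the same bound holds for the expected squared Frobenius norm of its martingale part. So $\E\|E_2\|\lesssim1$. Further, $\E\|E_3\|\lesssim MT^{-\gamma/2}=b\sqrt{M/d}$.

By \eqref{noise} and the exponential supermartingale, Lemma \ref{net} applies to $D$ with $W=\sigma^2\|H\|/2$ and any $\lambda$. This gives $\E\|D\|\lesssim(\E\|H\|)^{1/2}$. Every matrix $B$ satisfies $B=\int_0^\infty e^{-tG}(GB+BG)e^{-tG}dt$, and hence $\|B\|\le K\|GB+BG\|$. For $x=\E\|H-\sigma^2\Gamma G^{-1}/2\|$ we obtain
\[
x\lesssim\sqrt{M/d+x}+1+b\sqrt{M/d},\qquad\text{so}\qquad x\lesssim\sqrt{M/d}.
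\]
Centring at $\tilde\theta$ changes $H$ by a matrix of norm $|J|\,\|\tilde\theta-\theta_\star\|^2$, whose mean is $O(1)$ by Lemma \ref{moments}. Dividing by $\sigma^2\Gamma/2\asymp M/d$ completes the proof. \qed

\subsection{Proof of Lemma \ref{shift}}

We use Example \ref{ex1}. Constants in this proof do not depend on $\vartheta$ until it is fixed at the end. Put $x=\delta\sqrt{dT}=\vartheta^2(1\wedge b)$.

\emph{The laws $P_\omega$ belong to $\mathcal P$.} We have $|X^\top\theta_\omega|\le\delta\sqrt d\le\vartheta h$ and $\delta\le h^2$. For small $\vartheta$, $F_\omega(\cdot\mid X)$ therefore has a nonnegative bounded density $f_\omega$, and its $\tau$-quantile is $X^\top\theta_\omega$. The density equals $a$ at this point, so $G=aI/3$. Its Lipschitz constant is at most $C(1+|X^\top\omega|/\sqrt d)$. We have
\[
\nabla R(\theta)=\E[XX^\top f_\omega(X^\top\theta\mid X)],\qquad \E(v^\top X)^4\lesssim\|v\|^4 .
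\]
H\"older's inequality now gives Assumption \ref{ass} with a constant depending only on $\tau$. The same holds for $P_0$.

\emph{The trajectory hardly depends on $\omega$.} Let $V(\theta)=(h^2+\|\theta\|^2)^{1/2}$. Since $X^\top\theta$ is log-concave, the Cauchy--Schwarz inequality and (F4) give
\[
\|R_0(\theta)-R_\omega(\theta)\|^2=a^2\|\E[X\,X^\top\theta_\omega\,\chi(X^\top\theta/h)]\|^2\lesssim\delta^2\,\p(|X^\top\theta|\le h)\lesssim\delta^2h/V(\theta).
\]
We bound the time spent near $0$ under $P_0$, for which $\theta_\star=0$. The function $V$ is convex, $\|\nabla V\|\le1$, ${\rm tr}\,\nabla^2V\ge(d-1)/V$, and its third derivatives in unit directions are $O(h^{-2})$. By \eqref{noise}, $\E[Y_iY_i^\top\mid\mathcal F_{i-1}]\succeq3I/(8d)$. Taylor's formula, $d\ge2$ and Lemma \ref{moments} give
\[
\E_0V(\theta_i)-\E_0V(\theta_{i-1})\ge c\eta_i^2\,\E_0[1/V(\theta_{i-1})]-C\eta_i^{3/2}-C\eta_i^3/h^2 .
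\]
Divide by $\eta_i^2$ and sum. As $V\ge0$ and $\eta_i^{-2}$ increases, the left-hand side sums to at most $\E_0V(\theta_T)/\eta_T^2\lesssim T\eta_T^{-1/2}$. Hence, once $T^{-\gamma/2}\le\vartheta^2$,
\[
\frac1T\sum_i\E_0[h/V(\theta_{i-1})]\lesssim\vartheta+T^{-\gamma/2}/\vartheta\lesssim\vartheta .
\]
By Lemma \ref{info}(a) and Pinsker's inequality, the laws of the trajectory under $P_0$ and $P_\omega$ are within $C\sqrt\vartheta\,x$ in total variation. Let $\nu_\omega$ be $\cL_{P_0}$ shifted by $-\sqrt T\theta_\omega/\sigma$. Then
\begin{equation}\label{close}
\rho_1(\cL_{P_\omega},\nu_\omega)\le C\sqrt\vartheta\,x .
\end{equation}

\emph{The $\nu_\omega$ are separated.} Under $P_0$ the law of $S$ is invariant under signed permutations of the coordinates. Thus $\E_0(v^\top S)^2=\E_0\|S\|^2/d\lesssim1$ for unit vectors $v$, by Lemma \ref{moments}. By Chebyshev's inequality and the pigeonhole principle, for every $z\in(0,3]$ some half-open interval of length $z$ contains $v^\top S$ with probability at least $cz$. The shift between $\nu_\omega$ and $\nu_{\omega'}$ has length between $2x\sqrt{d_H(\omega,\omega')/d}$ and $3$, where $d_H$ is the Hamming distance. Half-spaces orthogonal to this shift give
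\[
\rho_1(\nu_\omega,\nu_{\omega'})\ge cx\,d_H(\omega,\omega')/d .
\]

\emph{No private protocol learns $\omega$.} Let $\omega^t$ be $\omega$ with its $t$-th sign flipped. With respect to the uniform law on $[-1,1]^d\times[-h,h]$, the measure $P_{\omega^t}-P_\omega$ has density $4a\delta d^{-1/2}\omega_tX_t\chi'(y/h)$. These functions are orthogonal, so Bessel's inequality verifies the condition of Lemma \ref{info}(b) with $\Lambda\lesssim\delta^2/d$. The divergence averaged over $t$ is at most $Cn\epsilon^2\delta^2/d^2\lesssim\vartheta^4$. Lemma \ref{info}(c) and \eqref{close} give $\cR_1\ldp\ge cx-C\sqrt\vartheta\,x$. It remains to fix $\vartheta$ small enough. \qed

\subsection{Proof of Lemma \ref{cov}}

\emph{The designs.} Consider Example \ref{ex2}, and let $q=d'^2$. By Lemma \ref{net} and Markov's inequality, $\Omega=\{\omega:\|\omega\|\le C_1\sqrt d\}$ contains at least half of all sign matrices for an absolute constant $C_1$. Let $\Omega^+$ consist of $\Omega$ and its Hamming neighbours. For $\omega\in\Omega^+$ we have $\|\varsigma\omega\|\lesssim1$, so the covariance $\Psi$ of $(U',U'')$ satisfies $\Psi\asymp I$. Each $v^\top X$ is an odd $\|v\|$-Lipschitz function of this Gaussian vector, whence $\E(v^\top X)^4\lesssim\|v\|^4$.

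The matrix $\Sigma_\omega=\E XX^\top$ has entries $e^{-(\Psi_{jj}+\Psi_{tt})/2}\sinh\Psi_{jt}$. By the Schur product theorem, the entrywise $\sinh$ of $\Psi$ dominates $\Psi$, so $\Sigma_\omega\asymp I$. As in the previous proof, $P_{\omega,\varsigma}\in\mathcal P$, with $\theta_\star=0$ and $G=a\Sigma_\omega$. One block of $\Sigma_\omega$ equals $e^{-1-d'\varsigma^2/2}\sinh(\varsigma)\,\omega$, and therefore
\begin{equation}\label{sep}
\|\Sigma_\omega-\Sigma_{\omega'}\|_F\gtrsim\varsigma\sqrt{d_H(\omega,\omega')}\gtrsim\varsigma d\cdot d_H(\omega,\omega')/q .
\end{equation}

Flipping $\omega_{jt}$ multiplies the density of $(U',U'')$ by $\ell_{jt}=\exp(m_{jt}\zeta_j-m_{jt}^2/2)$, where $m_{jt}=-2\varsigma\omega_{jt}U'_t$. Integrating first over $\zeta$ gives
\[
\E_\omega[\ell_{jt}\ell_{j't'}]=
\begin{cases}1,&j\ne j',\\(1-16\varsigma^4)^{-1/2},&j=j',\ t\ne t',\\(1-8\varsigma^2)^{-1/2},&j=j',\ t=t'.\end{cases}
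\]
The Gram matrix of the functions $\ell_{jt}-1$ thus has nonnegative entries and row sums at most $C(\varsigma^2+d\varsigma^4)\lesssim\varsigma^2$. This bounds its norm. Hence, for every bounded $f$,
\begin{equation}\label{bessel}
\sum_{j,t}\big(\E_{\omega^{jt}}f(X)-\E_\omega f(X)\big)^2\lesssim\varsigma^2\,\E_\omega f(X)^2 .
\end{equation}

\emph{Post-processing.} Take $\varsigma=\vartheta\min\{M^{-1/2},d^{-1/2}\}$. Applying \eqref{bessel} to each coordinate of $X(F_0(X^\top\theta)-\tau)$ gives
\[
\sum_{j,t}\|R_{\omega^{jt}}(\theta)-R_\omega(\theta)\|^2\lesssim d\varsigma^2\|\theta\|^2 .
\]
By Lemmas \ref{moments} and \ref{info}(a), the divergence averaged over the $q$ flips is at most $Cd^2\varsigma^2M/q\lesssim\vartheta^2$. By Lemma \ref{compare} and \eqref{sep}, the Gaussian targets are at distance at least $c(1\wedge\varsigma\sqrt{kd})\,d_H/q$. Fix $\vartheta$ small. Then $1\wedge\varsigma\sqrt{kd}\gtrsim1\wedge\alpha_k$, and Lemma \ref{info}(c) proves the first claim.

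\emph{Arbitrary protocols.} In Example \ref{ex3} we have $\theta_\star=0$ and $R(\theta)=(1-h^2)R_0(\theta)+h^2R_\omega(\theta/h)$. The rescaling in the second term preserves the Lipschitz constant of its derivative. So the law lies in $\mathcal P$, with
\[
G=(1-h^2)aI/3+ha\Sigma_\omega .
\]
By \eqref{bessel}, after integrating out $y$, Lemma \ref{info}(b) applies with $\Lambda\lesssim h^4/d$. The average divergence is at most $Cn\epsilon^2h^4/d^3\lesssim\vartheta^4$. By Lemma \ref{compare} and \eqref{sep}, the targets are at distance at least $c(1\wedge h\sqrt k)\,d_H/q$. For fixed small $\vartheta$ we have $1\wedge h\sqrt k\gtrsim1\wedge\beta_k$, and Lemma \ref{info}(c) proves the second claim. \qed

\section{Proofs of auxiliary results}

The first two lemmas are dimension-free versions of estimates going back to Chung (1954) and Polyak and Juditsky (1992). Let $\Gamma_i=\sum_{t\le i}\eta_t$.

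\begin{lemma}\label{weights}
Let $z$ range over a fixed compact subset of $\{{\rm Re}\,z>0\}$. There is $c_1>0$ such that $|\Pi_{j,i}(z)|\lesssim\pi_{j,i}:=e^{-c_1(\Gamma_i-\Gamma_j)}$ for $j\le i$. For fixed $u\ge0$ and $v>0$,
\[
\eta_j\pi_{j,i}^v\lesssim\eta_i,\qquad\sum_{j\le i}\eta_j^{1+u}\pi_{j,i}^v\lesssim\eta_i^u,\qquad\eta_j\sum_{i\ge j}\pi_{j,i}^v\lesssim1 .
\]
Moreover, $|A_j(z)|\lesssim1$ and $\sum_{j\le T}|A_j(z)-1/z|\lesssim T^\gamma$.
\end{lemma}

\begin{proof}
For all but boundedly many $t$ we have $|1-\eta_tz|\le e^{-c_1\eta_t}$ and $\eta_{t-1}/\eta_t\le e^{vc_1\eta_t}$, the latter because $\gamma<1$. This gives the first two bounds. Using the second with a smaller $v$, the two sums reduce to Riemann sums of $e^{-cx}$. In particular $|A_j(z)|\lesssim1$. By telescoping,
\[
A_j(z)-1/z=\sum_{i=j}^T(\eta_j-\eta_{i+1})\Pi_{j,i}(z)-\Pi_{j,T+1}(z)/z .
\]
Since $\eta_j-\eta_{i+1}\le\eta_j\sum_{t=j}^i1/t\lesssim\eta_jj^{\gamma-1}(\Gamma_i-\Gamma_{j-1})$, this is $O(j^{\gamma-1}+e^{-c_1(T-j)\eta_T})$. Now sum over $j$.
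\end{proof}

\begin{lemma}\label{moments}
For every $p\ge2$ and every $J'\subset\{1,\dots,T\}$,
\[
\|\Delta_{i-1}\|_{L^p}\lesssim\eta_i^{1/2},\qquad\|\Delta_i\rmd\|_{L^p}\lesssim\eta_i,\qquad\Big\|\sum_{i\in J'}\Delta_i\Big\|_{L^2}\lesssim\sqrt T .
\]
\end{lemma}

\begin{proof}
We have $\nabla R\succeq I/(2K)$ within distance $1/(2K^2)$ of $\theta_\star$, and $\nabla R\succeq0$ everywhere. Thus $x^\top R(\theta_\star+x)\ge c\|x\|^2/(1+\|x\|)$. For integers $p\ge1$ put $u_i^{(p)}=\E\|\Delta_i\|^{2p}$, and $u_i^{(0)}=1$. Taylor's formula and \eqref{noise} give
\[
u_i^{(p)}\le u_{i-1}^{(p)}-c\eta_i\,\E\frac{\|\Delta_{i-1}\|^{2p}}{1+\|\Delta_{i-1}\|}+C\eta_i^2u_{i-1}^{(p-1)}+C\eta_i^{2p}.
\]
As $\sum\eta_i^2<\infty$, every moment is bounded in $i$. Call $s\in[0,1-\gamma)$ admissible if $\p(\|\Delta_{i-1}\|>i^s)$ decays faster than every power of $i$, uniformly in $d$, $\epsilon$ and $P$. For such $s$,
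\[
u_i^{(p)}\le(1-c\eta_ii^{-s})u_{i-1}^{(p)}+C\eta_i^2u_{i-1}^{(p-1)}+C\eta_i^{2p}.
\]
Since $\eta_ii^{-s}$ is of larger order than $1/i$, induction on $p$ and $i$ gives $u_i^{(p)}\lesssim(\eta_ii^s)^p$. By Markov's inequality, $s=(1-\gamma)/2$ is admissible. This value is less than $\gamma$, so the resulting bounds show that $s=0$ is admissible too. This proves the first claim.

The second follows from \eqref{Q} and Lemma \ref{weights}. For the third, $\sum_{i\in J'}\Delta_i\lin$ is a sum of the $\xi_j$ with bounded deterministic matrix coefficients, and the remainders contribute $O(M)=O(\sqrt T)$.
\end{proof}

\begin{lemma}\label{net}
Let $D$ be a random $d\times m$ matrix, $W\ge0$ a random variable and $\lambda>0$. If $\E\exp(\lambda u^\top Dv-\lambda^2W)\le1$ for all unit vectors $u,v$, then $\E\|D\|\lesssim\lambda\E W+(d+m)/\lambda$.

In particular, let $(U_j,U'_j)_{j\le N}$, $N\ge d$, be adapted pairs of vectors in $\R^d$, each vector being conditionally centred and sub-Gaussian with variance proxy $O(1)$ given $\mathcal F_{j-1}$. Then
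\[\E\Big\|\sum_j\big(U_jU_j'^\top-\E[U_jU_j'^\top\mid\mathcal F_{j-1}]\big)\Big\|\lesssim\sqrt{dN}.\]
\end{lemma}

\begin{proof}
The norm $\|D\|$ is at most twice the maximum of $u^\top Dv$ over $1/4$-nets with at most $9^{d+m}$ pairs. By Jensen's inequality, $\E\max(\lambda u^\top Dv-\lambda^2W)\le(d+m)\log9$. For the second claim, products of sub-Gaussian variables are sub-exponential. The hypothesis therefore holds with $W=CN$ and $\lambda=c\sqrt{d/N}$.
\end{proof}

In the last lemma, part (a) is the trajectory calculation of Ni and Huo (2026) for binary reports. Part (b) is an inequality of Duchi et al.\ (2018); its combination with Bessel's inequality follows Acharya et al.\ (2023). Part (c) is a variant of Assouad's lemma. We write $\p_P$ for the law of the reports.

\begin{lemma}\label{info}~
\begin{enumerate}
\item[(a)] For LDP-SGD, $\KL(\p_P\|\p_{P'})\le3d\sum_i\E_P\|R_P(\theta_{i-1})-R_{P'}(\theta_{i-1})\|^2$.
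\item[(b)] If $\sum_t(\E_{P_t}f-\E_Pf)^2\le\Lambda$ whenever $|f|\le1$, then every $\epsilon$-ldp protocol with $2n$ individuals satisfies $\sum_t\KL(\p_P\|\p_{P_t})\lesssim n\epsilon^2\Lambda$.
\item[(c)] Let $\Omega\subset\{\pm1\}^q$ with $|\Omega|\ge2^{q-1}$, and let $\Omega^+$ consist of $\Omega$ and its neighbours. Suppose that $q^{-1}\sum_t\KL(\p_\omega\|\p_{\omega^t})\le1/2$ on $\Omega$ and that $\rho_k(\nu_\omega,\nu_{\omega'})\ge x\,d_H(\omega,\omega')/q$ on $\Omega^+$. Then every estimator satisfies $\max_{\omega\in\Omega^+}\E_\omega\rho_k(\hat\nu,\nu_\omega)\ge x/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Signs with means $\mu,\mu'\in[-1/2,1/2]$ have divergence at most $(\mu-\mu')^2/(1-\mu'^2)$. Use the chain rule and $r/\kappa^2\le2d$.

(b) Fix the past, and let $\nu$ be the output law of the current mechanism at one fixed record. At record $z$, the output has a $\nu$-density $f(u\mid z)\in[e^{-\epsilon},e^\epsilon]$. The $\chi^2$-divergences between the output laws under $P$ and $P_t$ therefore sum to at most
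\[
e^\epsilon\int\sum_t\big((\E_{P_t}-\E_P)[f(u\mid Z)-1]\big)^2\,\nu(du)\le e^\epsilon(e^\epsilon-1)^2\Lambda .
\]
Now use the chain rule.

(c) Let $\hat\omega\in\Omega^+$ minimize $\rho_k(\hat\nu,\nu_{\hat\omega})$, so that $\rho_k(\hat\nu,\nu_\omega)\ge x\,d_H(\hat\omega,\omega)/(2q)$. By the inequalities of Pinsker and Jensen,
\[
2\sum_{\omega\in\Omega^+}\E_\omega d_H(\hat\omega,\omega)\ge\sum_{\omega\in\Omega}\sum_t\big(\p_\omega(\hat\omega_t\ne\omega_t)+\p_{\omega^t}(\hat\omega_t=\omega_t)\big)\ge|\Omega|q/2 .
\]
Since $|\Omega^+|\le2|\Omega|$, some $\omega\in\Omega^+$ has $\E_\omega d_H(\hat\omega,\omega)\ge q/8$.
\end{proof}

\end{document}
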